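\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dif}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\textsc{A Hölder threshold for maximum mean discrepancies of Farey sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We construct universal kernels, Hölder continuous of every order below one-half, for which the maximum mean discrepancies of the Farey sequences $F_n$ equal any given positive sequence that is $O(n^{-2})$, however fast it decays. The threshold one-half is sharp. Unless they vanish by symmetry, the discrepancies are not $O(n^{-2})$ for any kernel of higher Hölder order, and they are at least of order $n^{-3/2}$ on average if the Hölder order exceeds three-quarters. These results are unconditional.
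\end{abstract}

\section{Introduction}

Throughout, a kernel is a continuous positive-semidefinite function $K \colon [0,1]^2 \to \mathbb{R}$, and $H$ is its reproducing kernel Hilbert space (RKHS). The kernel is \emph{universal} if $H$ is dense in $C([0,1])$. Write $F_n$ for the Farey sequence formed by the fractions in $[0,1]$ with denominator at most $n$. It has $N = N_n \sim 3n^2/\pi^2$ points. Its \emph{maximum mean discrepancy} (MMD) from the uniform measure is
\begin{equation} \label{Eq:MMD}
  \MMD(F_n) = \frac{1}{N} \sup_{\lVert f \rVert_H \leq 1} \lvert E_n(f) \rvert, \quad \text{where} \quad E_n(f) = \sum_{x \in F_n} f(x) - N \int_0^1 f(x) \dif x .
\end{equation}
Building on work of Franel~\cite{Franel}, Mikolás~\cite{Mikolas} and Yoshimoto~\cite{Yoshimoto}, Karvonen and Zhigljavsky~\cite{KZ} proved that the Riemann hypothesis (RH) holds if and only if
\begin{equation} \label{Eq:Rate}
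  \MMD(F_n) = O(n^{-3/2+\varepsilon}) \qquad \text{for every } \varepsilon > 0,
\end{equation}
provided that
\begin{enumerate}
  \item[(a)] $H$ lies in the Sobolev space $W^{1,2} = W^{1,2}([0,1])$, and
  \item[(b)] some function $a + bx + x^\beta$, with $\beta$ in a certain subset of $[2,5]$, belongs to $H$.
\end{enumerate}
They use assumption~(a) to deduce Equation~\eqref{Eq:Rate} from the RH, and assumption~(b) for the converse.

In this note we ask how far the rate in Equation~\eqref{Eq:Rate} can be improved by changing the kernel. One case must be set aside. Call a function $f$ \emph{degenerate} if $f(x) + f(1-x)$ is constant, and call a kernel degenerate if every element of its RKHS is. Since $F_n$ is symmetric about $1/2$, the MMD of a degenerate kernel is identically zero. A universal kernel is never degenerate.

For non-degenerate kernels there is a sharp transition at Hölder order $1/2$. Below it the rate can be improved without limit, and the MMD can even be prescribed exactly for all $n$. Above it no kernel attains the rate $O(N^{-1})$. Above order $3/4$ no kernel improves on the exponent $3/2$.

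The earlier lower bounds that we know of concern selected integrands or the worst integrand in a class. Pintz~\cite{Pintz} proved that the Mertens function $M(x)$, which is essentially the Farey error of $\cos 2\pi x$, has mean modulus at least of order $\sqrt{x}$. The criteria in~\cite{Mikolas, Yoshimoto} apply to particular families of functions. Codecà and Perelli~\cite{CodecaPerelli} obtained conditional and nearly optimal worst-case estimates for functions with a derivative in $L^p$, $1 < p \leq 2$. Weber~\cite[Thm.~1.1]{Weber} has an unconditional lower bound in which the integrand depends on $n$. Our question is instead about the \emph{best} integrand of a given smoothness. The closest predecessors of our construction are the continuous functions with vanishing Riemann sums due to Besicovitch~\cite{Besicovitch} and to Bateman and Chowla~\cite{BatemanChowla}, which we discuss in Section~\ref{Sec:Trapezoid}. See also Lipow and Stenger~\cite{LipowStenger}, who prescribe the errors of a convergent sequence of quadrature rules along a subsequence, using a continuous integrand.

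\section{Results and remarks} \label{Sec:Results}

For $\alpha \in (0,1]$ let $C^\alpha$ be the Hölder space on $[0,1]$, with the norm
\begin{equation*}
  \lVert f \rVert_{C^\alpha} = \lVert f \rVert_\infty + \sup_{x \neq x'} \frac{\lvert f(x) - f(x') \rvert}{\lvert x - x' \rvert^\alpha} .
\end{equation*}
Our main result is the following construction. The theorems of this section are proved in Section~\ref{Sec:Proofs}.

\begin{theorem} \label{Thm:Example}
Let $\lambda \in [0,1)$ and let $m_1, m_2, \ldots$ be positive numbers such that
\begin{equation} \label{Eq:Increments}
  N_n m_n - N_{n-1} m_{n-1} = O(n^\lambda).
\end{equation}
Then there is a universal kernel such that $H \subseteq C^\alpha$ for every $\alpha < (1-\lambda)/2$ and
\begin{equation*}
  \MMD(F_n) = m_n \qquad \text{for every } n \geq 1 .
\end{equation*}
\end{theorem}

Equation~\eqref{Eq:Increments} holds with $\lambda = 0$ for every positive sequence $m_n = O(n^{-2})$, such as $m_n = e^{-n}$. It also holds with $\lambda = 0$ for $m_n = n^{-c}$ if $c \geq 1$. Thus there is a universal kernel with $\MMD(F_n) = n^{-3/2}$ for all $n$, whether or not the RH is true. A single smoother function in $H$ rules out very fast decay.

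\begin{theorem} \label{Thm:Lower}
Suppose that $H$ contains a non-degenerate function $f \in C^\alpha$.
\begin{enumerate}
  \item[(i)] If $\alpha > 1/2$, then $\displaystyle \limsup_{n \to \infty} \, n^2 \, \MMD(F_n) = \infty$.
  \item[(ii)] If $\alpha > 3/4$, then $\displaystyle \liminf_{X \to \infty} \frac{1}{X} \sum_{n \leq X} n^{3/2} \, \MMD(F_n) > 0$.
\end{enumerate}
\end{theorem}

Call a kernel \emph{$\alpha$-Hölder} if $K(\cdot, y) \in C^\alpha$ for every $y$. The functions $K(\cdot,y)$ span a dense subspace of $H$, and the degenerate functions in $H$ form a closed subspace. Hence Theorem~\ref{Thm:Lower} applies to every non-degenerate $\alpha$-Hölder kernel. In the other direction, $K$ is $\alpha$-Hölder if $H \subseteq C^\alpha$. The two theorems therefore give the following proposition.

\begin{proposition}
Let $\alpha \in (0,1]$ and $\alpha \neq 1/2$. A non-degenerate $\alpha$-Hölder kernel with $\MMD(F_n) = O(N^{-1})$ exists if and only if $\alpha < 1/2$. If $\alpha > 3/4$, there is none with $\MMD(F_n) = o(N^{-3/4})$.
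\end{proposition}

Theorem~\ref{Thm:Example} shows that, when (a) and (b) are both dropped, Equation~\eqref{Eq:Rate} can be obtained with no knowledge of the zeta function. Our last theorem shows that this is no longer so when only~(b) is dropped. Recall that the Lindelöf hypothesis is the bound $\zeta(1/2+it) = O(t^\varepsilon)$ as $t \to \infty$, for every $\varepsilon > 0$.

\begin{theorem} \label{Thm:Lindelof}
Suppose that $H$ contains a non-degenerate function $f \in W^{1,2}$ and that Equation~\eqref{Eq:Rate} holds. Then, for each $\sigma > 1/2$, the number of zeros $\beta + i\gamma$ of $\zeta$ with $\beta \geq \sigma$ and $T \leq \gamma \leq T+1$ is bounded as a function of $T$. In particular, the Lindelöf hypothesis is true. If in addition $H \cap W^{1,2}$ is dense in $W^{1,2}$, then the RH is true.
\end{theorem}

\begin{remark}
The Gaussian kernel $\exp(-(x-y)^2/(2\ell^2))$ satisfies~(a) but is not covered in~\cite{KZ}. Its RKHS contains $\exp(-x^2/(2\ell^2)) \, p(x)$ for every polynomial $p$~\cite{Minh}, and so is dense in $W^{1,2}$. By Theorem~\ref{Thm:Lindelof}, the RH is equivalent to Equation~\eqref{Eq:Rate} for this kernel too.
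\end{remark}

\begin{remark}
We do not settle the endpoint $\alpha = 1/2$. Nor do we determine the best rate for $1/2 < \alpha \leq 3/4$, and we do not claim that the order $3/4$ in Theorem~\ref{Thm:Lower}(ii) is optimal.
\end{remark}

\section{Implications for trapezoidal rules} \label{Sec:Trapezoid}

Besicovitch~\cite{Besicovitch} constructed a non-zero continuous even function of period one with
\begin{equation} \label{Eq:Besicovitch}
  \sum_{a=1}^d f\Big(\frac{a}{d}\Big) = 0 \qquad \text{for every } d \geq 1 .
\end{equation}
Such a function is non-degenerate, yet every equispaced trapezoidal rule integrates it exactly. Bateman and Chowla~\cite{BatemanChowla} found the explicit example $\sum_{k \geq 1} (-1)^{\Omega(k)} k^{-1} \cos 2\pi kx$, where $\Omega(k)$ counts the prime factors of $k$ with multiplicity. No example has an absolutely convergent Fourier series~\cite{LoxtonSanders}, so by Bernstein's theorem none is in $C^\alpha$ with $\alpha > 1/2$. Our construction shows that this uniqueness theorem has the optimal Hölder exponent.

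\begin{proposition} \label{Prop:Exact}
There is a non-zero even function $f$ of period one and mean zero that belongs to $C^\alpha$ for every $\alpha < 1/2$ and satisfies Equation~\eqref{Eq:Besicovitch}. It has $E_n(f) = 0$ for every $n \geq 1$.
\end{proposition}

To obtain this regularity from the series of Bateman and Chowla one would have to prove the RH. Indeed, if that series is in $C^\alpha$, then its partial sums converge uniformly at the rate $L^{-\alpha} \log L$. Taking $x = 0$ and summing by parts shows that $\sum_k (-1)^{\Omega(k)} k^{-s} = \zeta(2s)/\zeta(s)$ converges for $\Re s > 1 - \alpha$. The recently announced zero-free half-plane $\Re s > 7/8$~\cite{OpenAI} corresponds in this way only to $\alpha = 1/8$. The proof of Proposition~\ref{Prop:Exact} needs nothing deeper than the maximal order of the divisor function.

\section{Proofs} \label{Sec:Proofs}

We write $\mu$, $\varphi$ and $\tau$ for the Möbius, totient and divisor functions, and $(q,r)$ and $[q,r]$ for the greatest common divisor and the least common multiple. The notation $u \ll v$ means $u = O(v)$. Zeros are counted with multiplicity.

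For $f \in C([0,1])$ put
\begin{equation*}
  f^*(x) = \frac{f(x) + f(1-x)}{2} - \int_0^1 f(v) \dif v .
\end{equation*}
This extends to a continuous even function of period one and mean zero. It vanishes identically if and only if $f$ is degenerate. Define the full and the primitive Riemann sums
\begin{equation*}
  R_d = R_d(f) = \sum_{a=1}^d f^*\Big(\frac{a}{d}\Big) \quad \text{and} \quad P_q = P_q(f) = \sum_{\substack{1 \leq a \leq q \\ (a,q) = 1}} f^*\Big(\frac{a}{q}\Big) .
\end{equation*}
By symmetry $E_n(f) = E_n(f^*)$. As in~\cite{Mikolas}, sorting the fractions by denominator gives
\begin{equation} \label{Eq:Basic}
  R_d = \sum_{q \mid d} P_q, \qquad P_q = \sum_{d \mid q} \mu\Big(\frac{q}{d}\Big) R_d, \qquad E_n(f) = P_1 + \sum_{q \leq n} P_q .
\end{equation}
The extra term $P_1$ comes from the point $0 \in F_n$.

\subsection{Proofs of Theorem~\ref{Thm:Example} and Proposition~\ref{Prop:Exact}}

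Both results rest on the following lemma, which says that the primitive sums of a Hölder function can be chosen freely. For a real sequence $y = (y_q)_{q \geq 1}$ let $\lVert y \rVert_\lambda = \sup_q q^{-\lambda} \lvert y_q \rvert$.

\begin{lemma} \label{Lemma:Interpolation}
To each sequence $y$ with $\lVert y \rVert_\lambda < \infty$ for some $\lambda \in (0,1)$ one can assign a continuous even function $f_y$ of period one and mean zero such that $P_q(f_y) = y_q$ for every $q \geq 1$, and
\begin{equation*}
  \lVert f_y \rVert_{C^\alpha} \leq C(\alpha, \lambda) \lVert y \rVert_\lambda \qquad \text{for all } \lambda \in (0,1) \text{ and } 0 < \alpha < \frac{1-\lambda}{2} .
\end{equation*}
\end{lemma}

\begin{proof}
We place bumps of mean zero at the fractions with denominator $q$, and make them slightly narrower than $q^{-2}$. Their heights then solve a triangular system in which the diagonal eventually dominates.

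\emph{The bumps.} Let $\psi(x) = (1 - \lvert x \rvert)(1 - 3\lvert x \rvert)$ for $\lvert x \rvert \leq 1$, and $\psi(x) = 0$ otherwise. This function is even, and $\psi(0) = 1$, $\lvert \psi \rvert \leq 1$ and $\int \psi = 0$. Its Lipschitz constant and its total variation are at most $4$. Comparing $\psi(jh)$ with the mean of $\psi$ on $[jh, (j+1)h]$ gives
\begin{equation} \label{Eq:Bump}
  \Big\lvert \sum_{j \in \mathbb{Z}} \psi(jh) \Big\rvert \leq 4 \qquad \text{for every } h > 0 .
\end{equation}
The numbers $\eta_q = (\log\log(q+16))^{-1/2}$ lie in $(0,1)$ and decrease to zero. Set
\begin{equation*}
  w_q = \frac{1}{2} q^{-2-\eta_q} \quad \text{and} \quad g_q(x) = \sum_{\substack{a \in \mathbb{Z} \\ (a,q) = 1}} \psi\bigg( \frac{x - a/q}{w_q} \bigg) .
\end{equation*}
Each $g_q$ is even and has period one and mean zero. Distinct fractions $a/q$ and $b/r$ are at least $1/(qr)$ apart. Hence
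\begin{equation} \label{Eq:Triangular}
  P_q(g_q) = \varphi(q), \qquad \text{and} \qquad P_r(g_q) = 0 \quad \text{if } r \neq q \text{ and } r \leq q^{1+\eta_q} .
\end{equation}
For arbitrary $q$ and $r$, Möbius inversion in both denominators gives
\begin{equation*}
  P_r(g_q) = \sum_{u \mid q} \sum_{v \mid r} \mu\Big(\frac{q}{u}\Big) \mu\Big(\frac{r}{v}\Big) \sum_{a=1}^u \sum_{b=1}^v \sum_{k \in \mathbb{Z}} \psi\bigg( \frac{b/v - a/u + k}{w_q} \bigg) .
\end{equation*}
In the inner triple sum, $b/v - a/u + k$ equals each integer multiple of $1/[u,v]$ exactly $(u,v)$ times. Equation~\eqref{Eq:Bump} therefore yields
\begin{equation} \label{Eq:OffDiagonal}
  \lvert P_r(g_q) \rvert \leq 4 \, \tau(q) \, \tau(r) \, (q,r) .
\end{equation}

\emph{The heights.} Define $z_1, z_2, \ldots$ recursively by
\begin{equation} \label{Eq:Recursion}
  z_r = y_r - \sum_{q < r} \frac{z_q}{\varphi(q)} P_r(g_q) .
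\end{equation}
Fix $\lambda \in (0,1)$. We claim that
\begin{equation*}
  \theta_r = r^{-\lambda} \sum_{q < r} \frac{q^\lambda}{\varphi(q)} \lvert P_r(g_q) \rvert \to 0 \qquad \text{as } r \to \infty .
\end{equation*}
By Equation~\eqref{Eq:Triangular}, a non-zero term has $r > q^{1+\eta_q} \geq q^{1+\eta_r}$, and so $q \leq Y = r^{1-\eta_r/2}$. Let $\Delta_r = \max_{k \leq r} \tau(k)$. Equation~\eqref{Eq:OffDiagonal} and the inequality $q/\varphi(q) \leq \tau(q)$ give
\begin{equation*}
  \theta_r \leq \frac{4\Delta_r^3}{r^{\lambda}} \sum_{q \leq Y} (q,r) \, q^{\lambda-1}
  \leq \frac{4\Delta_r^3}{r^{\lambda}} \sum_{d \mid r} d^\lambda \sum_{j \leq Y/d} j^{\lambda-1}
  \leq \frac{4}{\lambda} \, \Delta_r^4 \, r^{-\lambda\eta_r/2} .
\end{equation*}
The claim follows because $\log \Delta_r \ll \log r / \log\log r$ by Wigert's theorem~\cite[Thm.~317]{HardyWright}, and this is $o(\eta_r \log r)$.

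Choose $r_0 = r_0(\lambda)$ such that $\theta_r \leq 1/2$ for $r > r_0$. The numbers $z_1, \ldots, z_{r_0}$ are fixed linear combinations of $y_1, \ldots, y_{r_0}$. Hence there is $C = C(\lambda) \geq 2$ such that
\begin{equation} \label{Eq:Heights}
  \lvert z_r \rvert \leq C \lVert y \rVert_\lambda \, r^\lambda
\end{equation}
for $r \leq r_0$. Since $1 + C/2 \leq C$, induction in Equation~\eqref{Eq:Recursion} extends this bound to all $r$.

\emph{The function.} Set
\begin{equation*}
  f_y = \sum_{Q = 1, 2, 4, \ldots} G_Q, \qquad \text{where} \qquad G_Q = \sum_{Q \leq q < 2Q} \frac{z_q}{\varphi(q)} \, g_q .
\end{equation*}
This definition does not involve $\lambda$. The bumps in $G_Q$ have half-widths at most $1/(2Q^2)$, and their centres are at least $1/(4Q^2)$ apart. So no point lies in the supports of more than five of them. By Equation~\eqref{Eq:Heights}, for every $\varepsilon > 0$ we have
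\begin{equation*}
  \lVert G_Q \rVert_\infty \ll \lVert y \rVert_\lambda \, Q^{\lambda-1+\varepsilon} \quad \text{and} \quad \lVert G_Q' \rVert_\infty \ll \lVert y \rVert_\lambda \, Q^{\lambda+1+\varepsilon},
\end{equation*}
with constants that depend only on $\lambda$ and $\varepsilon$. Consequently $\lVert G_Q \rVert_{C^\alpha} \ll \lVert y \rVert_\lambda \, Q^{\lambda - 1 + 2\alpha + \varepsilon}$. If $\alpha < (1-\lambda)/2$, the series thus converges in $C^\alpha$ and satisfies the stated bound. Finally, Equations~\eqref{Eq:Triangular} and~\eqref{Eq:Recursion} give $P_r(f_y) = \sum_{q \leq r} z_q P_r(g_q)/\varphi(q) = y_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Exact}]
For an integer $Q \geq 2$ let
\begin{equation*}
  h(x) = \sum_{k \in \mathbb{Z}} \big[ \psi(Q(x+k)) - \psi(2Q(x+k)) \big] .
\end{equation*}
This even periodic function has mean zero, vanishes on $F_Q$, and equals $-1/4$ at $1/(2Q)$. By Equation~\eqref{Eq:Bump}, $\lvert R_d(h) \rvert \leq 8$ for all $d$. Hence $y_q = P_q(h)$ is zero for $q \leq Q$, and $\lvert y_q \rvert \leq 8\tau(q)$ for all $q$. It follows that $\lVert y \rVert_\lambda$ is finite for every $\lambda > 0$ and that $\lVert y \rVert_{1/2} \ll Q^{-1/4}$. By Lemma~\ref{Lemma:Interpolation}, the function $f = h - f_y$ is in $C^\alpha$ for every $\alpha < 1/2$, and it is non-zero when $Q$ is large. All its primitive sums vanish, so Equation~\eqref{Eq:Basic} completes the proof.
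\end{proof}

\begin{lemma} \label{Lemma:Density}
Let $\mathcal{E}$ be the set of functions $f$ that belong to $C^\alpha$ for every $\alpha < 1/2$ and have $E_n(f) = 0$ for all but finitely many $n$. Then $\mathcal{E}$ is dense in $C([0,1])$.
\end{lemma}

\begin{proof}
It is enough to approximate a polynomial $p$. Each $\lvert R_d(p) \rvert$ is at most the variation of $p^*$ on $[0,1]$. So Equation~\eqref{Eq:Basic} gives $P_q(p) \ll \tau(q)$, and $E_Q(p) \ll Q \log Q$ for integers $Q \geq 2$. Define
\begin{equation*}
  y_q = \begin{cases} 0 & \text{if } q \leq Q, \\ P_q(p) + E_Q(p)/Q & \text{if } Q < q \leq 2Q, \\ P_q(p) & \text{if } q > 2Q. \end{cases}
\end{equation*}
Then $y_q \ll \tau(q) + \log q$ uniformly in $Q$, and $E_n(f_y) = E_n(p)$ for $n \geq 2Q$. By Lemma~\ref{Lemma:Interpolation}, $p - f_y \in \mathcal{E}$ and $\lVert f_y \rVert_\infty \ll \lVert y \rVert_{1/2} \ll Q^{-1/4}$. Now let $Q \to \infty$.
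\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Example}]
Put $M_n = N_n m_n$ and $\alpha_j = j/(2j+1)$. By Lemma~\ref{Lemma:Density} there are $f_1, f_2, \ldots \in \mathcal{E}$ whose span is dense in $C([0,1])$. For each $j$ only finitely many of the numbers $E_n(f_j)$ are non-zero. After multiplying $f_j$ by a small positive constant, we may therefore assume that
\begin{equation} \label{Eq:Scaling}
  \lVert f_j \rVert_{C^{\alpha_j}} \leq 2^{-j} \quad \text{and} \quad \lvert E_n(f_j) \rvert \leq 2^{-j} \min\{1, M_n\} \quad \text{for all } n .
\end{equation}
Then
\begin{equation*}
  B_n = \bigg( M_n^2 - \sum_{j \geq 1} E_n(f_j)^2 \bigg)^{1/2}
\end{equation*}
is real, and $\lvert B_n - M_n \rvert \leq 1$. Let $y_1 = B_1/2$ and $y_q = B_q - B_{q-1}$ for $q \geq 2$. By Equation~\eqref{Eq:Increments}, $y_q \ll q^\lambda$. Lemma~\ref{Lemma:Interpolation}, applied with exponents slightly larger than $\lambda$, shows that $f_0 = f_y$ is in $C^\alpha$ for every $\alpha < (1-\lambda)/2$. Equation~\eqref{Eq:Basic} gives $E_n(f_0) = B_n$.

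The uniformly convergent series
\begin{equation*}
  K(x,x') = \sum_{j \geq 0} f_j(x) f_j(x')
\end{equation*}
defines a kernel. The unit ball of its RKHS consists of the functions $\sum_{j \geq 0} u_j f_j$ with $\sum_j u_j^2 \leq 1$~\cite[Thm.~4.21]{SteinwartChristmann}. By Equation~\eqref{Eq:Scaling}, these series converge in $C^\alpha$ for every $\alpha < (1-\lambda)/2$. The kernel is universal because $H$ contains every $f_j$. Finally,
\begin{equation*}
  N_n^2 \, \MMD(F_n)^2 = \sum_{j \geq 0} E_n(f_j)^2 = M_n^2 . \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Lower}(i)}

The remaining proofs concern a single function $f$, since Equation~\eqref{Eq:MMD} gives
\begin{equation} \label{Eq:Single}
  E_n(f) \ll n^2 \, \MMD(F_n) \qquad \text{for each } f \in H .
\end{equation}
Implied constants may now depend on $f$. Let $\sum_{k \geq 1} c_k \cos 2\pi kx$ be the Fourier series of $f^*$. The following facts are classical.

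\begin{lemma} \label{Lemma:Fourier}
Suppose that $f \in C^\alpha$ with $\alpha > 1/2$, or that $f \in W^{1,2}$ and $\alpha = 1$. Then
\begin{equation} \label{Eq:Fourier}
  R_d = d \sum_{m \geq 1} c_{md} \quad \text{and} \quad \sum_{k > L} \tau(k) \lvert c_k \rvert \ll L^{1/2 - \alpha + \varepsilon}
\end{equation}
for $L \geq 1$ and every $\varepsilon > 0$. Moreover, $\sum_d \lvert R_d \rvert / d < \infty$. If $f$ is non-degenerate, then some $R_d$ is non-zero.
\end{lemma}

\begin{proof}
We have $\sum_{k > L} c_k^2 \ll L^{-2\alpha}$, by Jackson's theorem in the first case and by Parseval's identity for the derivative in the second. The Cauchy--Schwarz inequality on dyadic blocks gives the stated estimate. The Fourier series therefore converges absolutely, and summing it over the points $a/d$ gives the formula for $R_d$. Thus $\sum_d \lvert R_d \rvert / d \leq \sum_k \tau(k) \lvert c_k \rvert < \infty$. The same bound justifies the Möbius inversion $c_k = \sum_m \mu(m) R_{mk}/(mk)$. So $f^* = 0$ if all $R_d$ vanish.
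\end{proof}

We also need a theorem of Tao~\cite[Cor.~1.5]{TaoChowla}. If $a_1, a_2$ are positive integers and $b_1, b_2$ are non-negative integers with $a_1 b_2 \neq a_2 b_1$, then
\begin{equation} \label{Eq:Tao}
  \sum_{k \leq X} \frac{\mu(a_1 k + b_1) \, \mu(a_2 k + b_2)}{k} = o(\log X) \qquad \text{as } X \to \infty .
\end{equation}
The idea of using such correlations to force unbounded partial sums comes from his solution of the Erdős discrepancy problem~\cite{TaoErdos}.

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}(i)]
Suppose that the claim fails. By Equations~\eqref{Eq:Single} and~\eqref{Eq:Basic}, there is $C$ such that $\lvert E_n(f) \rvert \leq C$ and $\lvert P_n \rvert \leq 2C$ for all $n$. Write $\langle u_n \rangle_X = (\log X)^{-1} \sum_{n \leq X} u_n/n$. For a bounded sequence, a fixed shift of the index changes this average by $o(1)$. Let
\begin{equation*}
  P_n^L = \sum_{d \mid n, \ d \leq L} \mu\Big(\frac{n}{d}\Big) R_d \quad \text{and} \quad \delta_L = \sum_{d > L} \frac{\lvert R_d \rvert}{d} .
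\end{equation*}
For fixed $L$ the sequence $P_n^L$ is bounded, and $\limsup_X \langle \lvert P_n - P_n^L \rvert \rangle_X \leq \delta_L$. By Lemma~\ref{Lemma:Fourier}, $\delta_L \to 0$ as $L \to \infty$.

Fix $h \geq 1$. For given $d$ and $d'$, the integers $n$ with $d \mid n$ and $d' \mid n+h$ form either the empty set or a progression $n_0 + [d,d']k$. On this progression $n/d$ and $(n+h)/d'$ are linear forms in $k$ with determinant $h[d,d']/(dd') \neq 0$. Equation~\eqref{Eq:Tao} therefore gives $\langle P_n^L P_{n+h}^{L'} \rangle_X \to 0$ for all fixed $L$ and $L'$. Average the identity
\begin{equation*}
  P_n P_{n+h} = P_n^L P_{n+h}^{L'} + P_n^L \big( P_{n+h} - P_{n+h}^{L'} \big) + \big( P_n - P_n^L \big) P_{n+h},
\end{equation*}
and let $X$, $L'$ and $L$ tend to infinity in this order. This shows that $\langle P_n P_{n+h} \rangle_X \to 0$. Hence, for each fixed $J \geq 1$,
\begin{equation*}
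  J \langle P_n^2 \rangle_X = \big\langle (P_{n+1} + \cdots + P_{n+J})^2 \big\rangle_X + o(1) \leq 4C^2 + o(1) .
\end{equation*}
Since $J$ is arbitrary, $\langle P_n^2 \rangle_X \to 0$. By the Cauchy--Schwarz inequality, $\langle \lvert P_n \rvert \rangle_X \to 0$.

Let $d_0$ be the least index with $R_{d_0} \neq 0$, and choose $L > d_0$ such that $d_0 \delta_L < \lvert R_{d_0} \rvert$. Let $\mathcal{S}$ be the set of squarefree positive integers with no prime factor up to $L$. For $m \in \mathcal{S}$, Equation~\eqref{Eq:Basic} gives
\begin{equation*}
  \lvert P_{d_0 m} \rvert \geq \lvert R_{d_0} \rvert - \sum_{u \mid d_0} \ \sum_{v \mid m, \ v > L} \lvert R_{uv} \rvert .
\end{equation*}
Here $v$ and $m/v$ are in $\mathcal{S}$, and the product $uv$ determines $u$ and $v$. Therefore
\begin{equation*}
  \sum_{m \leq X, \ m \in \mathcal{S}} \frac{\lvert P_{d_0 m} \rvert}{m} \geq \big( \lvert R_{d_0} \rvert - d_0 \delta_L \big) \sum_{m \leq X, \ m \in \mathcal{S}} \frac{1}{m} \gg \log X ,
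\end{equation*}
because $\mathcal{S}$ has positive density. This contradicts $\langle \lvert P_n \rvert \rangle_X \to 0$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Lower}(ii)}

Write $s = \sigma + it$. For $f$ as in Lemma~\ref{Lemma:Fourier}, define
\begin{equation*}
  D(s) = D_f(s) = \sum_{d \geq 1} \frac{R_d}{d^s} \quad \text{and} \quad A(x) = \sum_{q \leq x} P_q = E_{\lfloor x \rfloor}(f) - P_1 \quad (x \geq 1).
\end{equation*}
The series converges absolutely for $\sigma \geq 1$. Equation~\eqref{Eq:Basic} gives $A(x) \ll x$ and
\begin{equation} \label{Eq:Mellin}
  s \int_1^\infty A(x) \, x^{-s-1} \dif x = \frac{D(s)}{\zeta(s)} \qquad \text{for } \sigma > 1 .
\end{equation}
We shall continue $D$ across the critical line and show that it has too few zeros to cancel those of $\zeta$.

\begin{lemma} \label{Lemma:Continuation}
Let $f \in C^\alpha$ with $1/2 < \alpha < 1$, and put $\sigma_0 = 2 - 2\alpha$. Then $D$ extends holomorphically to $\sigma > \sigma_0$. Uniformly for $\sigma$ in compact subsets of $(\sigma_0, \infty)$ and for $T \geq 1$,
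\begin{equation*}
  D(\sigma + it) \ll (1 + \lvert t \rvert)^{1/2} \quad \text{and} \quad \int_{-T}^T \lvert D(\sigma + it) \rvert^2 \dif t \ll T .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Phi(z) = \sum_d R_d e^{-dz}$ for $u = \Re z > 0$. We first show that, for every $\varepsilon > 0$,
\begin{equation} \label{Eq:Phi}
  \Phi(z) \ll u^{-\sigma_0 - \varepsilon} \quad \text{if } u \leq 1, \qquad \text{and} \qquad \Phi(z) \ll e^{-u} \quad \text{if } u \geq 1 .
\end{equation}
The second bound follows from $R_d \ll d$.

For the first, let $I$ be an interval of integers in $[J, 2J)$, where $J \geq 1$. By Jackson's theorem, $f^*$ is uniformly within $O(J^{-\alpha})$ of a trigonometric polynomial of degree less than $J$. Convolve the difference with $\sum_{k \in I} e^{2\pi ikx}$, whose $L^1$-norm is $O(\log 2J)$. This gives $\sum_{k \in I} c_k e^{2\pi ikx} \ll J^{-\alpha} \log 2J$. Partial summation on dyadic blocks and the maximum principle then give, for $L \geq 2$,
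\begin{equation*}
  G(w) = \sum_{k \leq L} k c_k w^k \ll L^{1-\alpha} \log L \qquad \text{for } \lvert w \rvert \leq 1 .
\end{equation*}
The mean of $G$ over the $m$th roots of $e^{-z}$ equals $m \sum_{d \leq L/m} d \, c_{md} \, e^{-dz}$. By Equation~\eqref{Eq:Fourier}, $\Phi(z) = \sum_{m,d} d \, c_{md} \, e^{-dz}$. Split this sum at $md = L$, and use $d e^{-du} \leq 1/u$ for the terms with $md > L$. We obtain
\begin{equation*}
  \Phi(z) \ll \sum_{m \leq L} \frac{L^{1-\alpha} \log L}{m} + \frac{1}{u} \sum_{k > L} \tau(k) \lvert c_k \rvert \ll L^{\varepsilon/2} \big( L^{1-\alpha} + u^{-1} L^{1/2-\alpha} \big) .
\end{equation*}
The choice $L = 2u^{-2}$ proves Equation~\eqref{Eq:Phi}.

Next we use the classical device of rotating a Mellin integral~\cite[Ch.~VII]{Titchmarsh}. For $\lvert \vartheta \rvert < \pi/2$ and $\sigma > 1$, termwise integration gives
\begin{equation} \label{Eq:Rotation}
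  \Gamma(s) \, e^{-i\vartheta s} D(s) = \int_0^\infty \Phi(x e^{i\vartheta}) \, x^{s-1} \dif x .
\end{equation}
By Equation~\eqref{Eq:Phi}, the right-hand side is holomorphic for $\sigma > \sigma_0$. This continues $D$, and Equation~\eqref{Eq:Rotation} remains valid in that half-plane.

Take $\vartheta = \pi/2 - 1/T$, so that $\cos \vartheta$ is of order $1/T$. By Equation~\eqref{Eq:Phi} and the substitution $u = x \cos \vartheta$, the right-hand side of Equation~\eqref{Eq:Rotation} is $O(T^\sigma)$. By Plancherel's theorem, the integral of its squared modulus over $t \in \mathbb{R}$ is
\begin{equation*}
  2\pi \int_0^\infty \lvert \Phi(x e^{i\vartheta}) \rvert^2 x^{2\sigma - 1} \dif x \ll T^{2\sigma} .
\end{equation*}
Stirling's formula gives $\lvert \Gamma(s) e^{-i\vartheta s} \rvert \gg T^{\sigma - 1/2}$ for $T \leq t \leq 2T$. Hence $D(s) \ll T^{1/2}$ in this range, and $\int_T^{2T} \lvert D(s) \rvert^2 \dif t \ll T$. The lemma follows by dyadic summation and the symmetry $D(\bar{s}) = \overline{D(s)}$.
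\end{proof}

\begin{lemma} \label{Lemma:Zeros}
Let $D$ be a non-zero Dirichlet series that converges absolutely for $\sigma \geq 1$ and extends holomorphically to $\sigma > \sigma_0$. Let $\sigma_0 < \sigma_1 < 1$. Then there are $\sigma_2 \in (\sigma_0, \sigma_1)$ and $B > 1$ such that, for every real $T$, the number of zeros of $D$ with $\sigma_1 \leq \sigma \leq 1$ and $T \leq t \leq T+1$ is at most
\begin{equation*}
  B + B \int_{\sigma_2}^B \int_{T-B}^{T+B} \lvert D(\sigma + it) \rvert^2 \dif t \dif \sigma .
\end{equation*}
\end{lemma}

\begin{proof}
Fix a large $\kappa > 1$. On the line $\sigma = \kappa$ the first non-zero term of the series dominates, so $\lvert D \rvert$ is bounded away from zero there. For large $\kappa$ we can also choose radii
\begin{equation*}
  \sqrt{(\kappa - \sigma_1)^2 + 1} = r_1 < r_2 < r_3 < \kappa - \sigma_0 .
\end{equation*}
Consider the closed discs with these radii and centre $\kappa + iT$. The first contains the zeros to be counted. By Jensen's formula their number is $O(\log(2 + M))$, where $M$ is the maximum of $\lvert D \rvert$ on the second disc. By the mean value inequality, $M^2$ is at most a constant times the area integral of $\lvert D \rvert^2$ over the third. The claim follows with $\sigma_2 = \kappa - r_3$.
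\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}(ii)]
We may assume that $3/4 < \alpha < 1$, so that $\sigma_0 = 2 - 2\alpha \in (0, 1/2)$. By Lemma~\ref{Lemma:Fourier}, $D$ is not identically zero. By Lemmas~\ref{Lemma:Continuation} and~\ref{Lemma:Zeros}, it has $O(T)$ zeros with $1/2 \leq \sigma \leq 1$ and $0 \leq t \leq T$. The Riemann--von Mangoldt formula and the functional equation show that $\zeta$ has $\gg T \log T$ zeros in this region for large $T$. Hence there is a zero $\rho$ of $\zeta$ with $\Re \rho \geq 1/2$ at which $D$ vanishes to some exact order $m \geq 0$, while $\zeta$ vanishes to order at least $m+1$.

The last step adapts the method of Pintz~\cite{Pintz}. Define
\begin{equation*}
  Z(s) = \frac{s(s-1)\zeta(s)}{(s-\rho)^{m+1}(s+2)^5} \quad \text{and} \quad W(v) = \frac{1}{2\pi i} \int_{2-i\infty}^{2+i\infty} Z(s) \, v^s \dif s .
\end{equation*}
In the half-plane $\sigma \geq -1$ we have $(s-1)\zeta(s) \ll (1 + \lvert s \rvert)^3$, so $Z$ is holomorphic and $O((1 + \lvert s \rvert)^{-2})$ there. Moving the contour to the right shows that $W(v) = 0$ for $0 < v < 1$. Moving it to $\sigma = -1$ shows that $W(v) \ll 1/v$. By Equation~\eqref{Eq:Mellin} and Fubini's theorem,
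\begin{equation*}
  \int_1^X A(x) \, W\Big(\frac{X}{x}\Big) \frac{\mathrm{d}x}{x} = \frac{1}{2\pi i} \int_{2-i\infty}^{2+i\infty} \frac{(s-1) D(s) X^s}{(s-\rho)^{m+1}(s+2)^5} \dif s .
\end{equation*}
The left-hand side is $O(X^{-1} \int_1^X \lvert A(x) \rvert \dif x)$. On the right-hand side, Lemma~\ref{Lemma:Continuation} allows us to move the contour to a line $\sigma = \sigma' \in (\sigma_0, 1/2)$. The only singularity crossed is a simple pole at $\rho$. So the right-hand side equals $cX^\rho + O(X^{\sigma'})$ with $c \neq 0$.

It follows that $\int_1^X \lvert A(x) \rvert \dif x \gg X^{3/2}$, and hence $\sum_{n \leq X} \lvert E_n(f) \rvert \gg X^{3/2}$, for all large $X$. By Equation~\eqref{Eq:Single},
\begin{equation*}
  \sum_{n \leq X} n^{3/2} \, \MMD(F_n) \gg X^{-1/2} \sum_{n \leq X} \lvert E_n(f) \rvert \gg X . \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Lindelof}}

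\begin{proof}[Proof of Theorem~\ref{Thm:Lindelof}]
For $f \in W^{1,2}$ and fixed $\sigma \in (1/2, 1]$, Equation~\eqref{Eq:Fourier} and the Cauchy--Schwarz inequality give
\begin{equation} \label{Eq:Absolute}
  \sum_d \frac{\lvert R_d \rvert}{d^\sigma} \leq \sum_k \tau(k) k^{1-\sigma} \lvert c_k \rvert \leq \bigg( \sum_k \frac{\tau(k)^2}{k^{2\sigma}} \bigg)^{1/2} \bigg( \sum_k k^2 c_k^2 \bigg)^{1/2} \leq C(\sigma) \lVert f \rVert_{W^{1,2}} .
\end{equation}
Thus $D_f$ is holomorphic for $\Re s > 1/2$ and bounded on each half-plane $\Re s \geq \sigma > 1/2$.

If also $f \in H$, then Equations~\eqref{Eq:Rate} and~\eqref{Eq:Single} give $A(x) \ll x^{1/2+\varepsilon}$. By Equation~\eqref{Eq:Mellin}, $D_f/\zeta$ is then holomorphic for $\Re s > 1/2$. So every zero of $\zeta$ in this half-plane is a zero of $D_f$ of at least the same order. Take $f$ to be non-degenerate, so that $D_f$ is not identically zero by Lemma~\ref{Lemma:Fourier}. Lemma~\ref{Lemma:Zeros} with $\sigma_0 = 1/2$ now proves the first claim. By Backlund's theorem~\cite[Thm.~13.5]{Titchmarsh}, the Lindelöf hypothesis holds if and only if the number of zeros in that claim is $o(\log T)$ for each $\sigma > 1/2$. This proves the second claim.

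Finally, suppose that $H \cap W^{1,2}$ is dense in $W^{1,2}$ and that $\zeta(\rho) = 0$ with $\Re \rho > 1/2$. By Equation~\eqref{Eq:Absolute}, the linear functional $f \mapsto D_f(\rho)$ is continuous on $W^{1,2}$. It vanishes on $H \cap W^{1,2}$, and hence everywhere. This is impossible, because $D_f = 1$ for $f(x) = \cos 2\pi x$.
\end{proof}

\end{document}
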